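# ON A CUBIC GAP IN RANDOMIZED ORACLE COMPLEXITY BETWEEN CONVEX MINIMIZATION AND MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaged projection methods give the same guarantees for Lipschitz convex minimization and for variational inequalities with bounded monotone operators. We show that the two problems are not equally hard when randomized methods are admitted. For every $n$ and every fixed accuracy $\epsilon\le 1/16$ we construct a polytope in a normed space on which, with oracle calls at feasible points, $O(n^{1/3})$ calls suffice for minimization, while variational inequalities, and even convex-concave saddle problems, require $n$ calls. The exponent 3 is the largest possible. On any closed convex subset of a unit ball, if $T\ge2$ calls suffice for minimization with accuracy $\epsilon\le1$, then $O(\epsilon^{-2}T^3\log T)$ steps of a deterministic averaged projection method solve variational inequalities with accuracy $8\epsilon$. A polynomial gap persists when the operators are bounded on the whole space and can be called anywhere: on a fixed subset of $c_0\oplus\ell_q$, $q>5$, the two problems have different complexity exponents as $\epsilon\to0$.

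*Mathematics Subject Classification:* 90C25, 90C60, 49J40.

*Key words and phrases:* Nonsmooth convex functional, variational inequality, saddle point, oracle complexity, randomized method, generalized projection, Cesàro averages.

## 1. Introduction

Let $\Omega$ be a nonempty bounded closed convex subset of a real Banach space $B$. We compare the optimization problem

$$f(x)\to\min,\qquad x\in\Omega, \tag{1.1}$$

with the problem of finding $x^*\in\Omega$ such that

$$\langle Ax,x-x^*\rangle\ge0\quad\text{for all }x\in\Omega. \tag{1.2}$$

The data are given on a set $D$, which is either $\Omega$ or $B$. We assume that

(i) $f:D\to\mathbb R$ is convex and has a subgradient $u(x)$ with $\|u(x)\|_*\le1$ at every $x\in D$;

(ii) $A:D\to B^*$ is monotone, possibly discontinuous, and $\|Ax\|_*\le1$ on $D$.

A call of the oracle at $x\in D$ returns $(f(x),u(x))$ or $Ax$, respectively. The error of $\bar x\in\Omega$ is $f(\bar x)-\inf_\Omega f$ in the first problem and

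$$\operatorname{gap}(\bar x)=\sup_{x\in\Omega}\langle Ax,\bar x-x\rangle$$

in the second. Let $N_{\rm opt}(\epsilon)$ and $N_{\rm vi}(\epsilon)$ be the least numbers of calls with which a randomized method can guarantee expected error at most $\epsilon$.

Alber [2] proved average convergence of the generalized projection method for (1.1) and applied the same scheme to nonpotential operators. Such a transfer is typical of the subject. It occurs for ergodic iterations [4], mirror descent [11], dual averaging [12] and cutting plane methods [10]. On the unit ball of an infinite-dimensional Hilbert space, the order $\epsilon^{-2}$ obtained in this way is already optimal for minimization, even among randomized methods [11, 17]. Recent complexity bounds for (1.1) on general sets are given in [5].

Under smoothness assumptions, potential problems are known to be easier than nonpotential ones [13, 15]. We know of no earlier polynomial separation under (i) and (ii) alone.

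The aim of this paper is to determine how much the existence of a potential can be worth in the nonsmooth case. We prove three statements.

1) Let $D=\Omega$. For every $n$ and $\epsilon\le1/16$ there is a polytope in the ball of radius 2 of a finite-dimensional normed space for which
$$N_{\rm opt}(\epsilon)\le C\epsilon^{-10/3}n^{1/3},\qquad N_{\rm vi}(1/16)\ge n$$
(Theorem 4.1).

2) For every $\Omega$ in the unit ball, either choice of $D$ and $\epsilon\le1$,
$$N_{\rm vi}(8\epsilon)\le C\epsilon^{-2}K^3\log K,\qquad K=N_{\rm opt}(\epsilon)+2$$
(Theorem 4.3). Thus the cubic gap in 1) is extremal up to a logarithm.

3) Let $D=B$. For every $q>5$ there is a single set $\Omega\subset c_0\oplus\ell_q$ such that, for all small $\epsilon$,
$$N_{\rm opt}(\epsilon)\le C_q\epsilon^{-(q+2)},\qquad N_{\rm vi}(\epsilon)\ge c_q\epsilon^{-(5q-4)/3}\log^{-1/3}(1/\epsilon)$$
(Theorem 4.4).

The main contribution is the pair of lower bounds in 1) and 3). They hold already for convex-concave saddle problems. The usual hard functional [9, 11] hides a chain of linear pieces behind increasing offsets. These offsets accumulate, which limits the length of a chain that can withstand random perturbations of the calls. In our saddle functionals the two players hide the chain from each other, and the offsets that guard against these perturbations do not accumulate.

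The other ingredients adapt known techniques. The minimization method combines randomized smoothing [7] with acceleration under inexact gradients [3, 8]. The exponent $1/3$ is known from the number of *parallel rounds* needed for minimization on a cube [6, 9]. The proof of 2) uses martingale functionals as in [14, 16] and the hard functional of [9].

## 2. Oracle Methods, Tree Sets and Their Properties

Products of normed spaces carry the maximum norm, and $|\cdot|$ is the Euclidean norm. We write $\varepsilon_1,\varepsilon_2,\dots$ for independent uniform signs. The maps $u$ and $A$ are assumed to be Borel.

**Definition 2.1.** *A deterministic method with $T$ calls chooses $T$ points of $D$ and then an output in $\Omega$, each as an arbitrary function of the preceding answers. A randomized method is a random choice of a deterministic one whose error on each problem is measurable.*

To bound the complexity from below, it suffices to bound the mean error of every deterministic method on one random problem with finitely many realizations. We use the following standard device (cf. [9, 17]).

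**Lemma 2.2.** *Let a problem depend on finitely valued random variables $\sigma_1,\dots,\sigma_K$. Suppose that for each $t\le K$ and $x\in D$ there is an event $E_t(x)$ with two properties:*

1) $\mathbb P(E_t(x)\mid\sigma_1,\dots,\sigma_{t-1})\ge1-\beta$;

2) *on $E_t(x)$, the answer at $x$ equals a function $a_t(x;\sigma_1,\dots,\sigma_t)$.*

*If $\bar x$ is the output of a deterministic method with $T<K$ calls, then $E_{T+1}(\bar x)$ has probability at least $1-K\beta$.*

*Proof.* Run the method with $a_t$ in place of the $t$-th answer, and count the output as its point number $T+1$. The $t$-th point $x^t$ of this run depends only on $\sigma_1,\dots,\sigma_{t-1}$. Hence all the events $E_t(x^t)$, $t\le T+1$, occur with probability at least $1-K\beta$. When they do, this run coincides with the true one. ∎

Let $\phi(\xi,\xi')$ be convex in $\xi$ and concave in $\xi'$. A *saddle operator* of $\phi$ is a selection of $\partial_\xi\phi\times\partial_{\xi'}(-\phi)$. It is monotone, and

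$$\operatorname{gap}(\bar\xi,\bar\xi')\le\sup_{\xi'}\phi(\bar\xi,\xi')-\inf_\xi\phi(\xi,\bar\xi').$$

Our lower bounds therefore apply to the duality gap as well.

Consider a rooted tree, and let $\mathcal T$ be the set of its nodes other than the root. Write $\nu'\preceq\nu$ if $\nu'$ lies on the path from the root to $\nu$, including $\nu$ itself. Given weights $\omega_k\in[0,1]$, put

$$\chi_\nu=\sum_{\nu'\in\mathcal T,\ \nu'\preceq\nu}\omega_{\operatorname{depth}(\nu')}\,e_{\nu'} .$$

The *tree set* $\Gamma$ is the closed convex hull of $0$ and all $\chi_\nu$ in $c_0(\mathcal T)$. The next estimate is a special case of the classical bound for Vapnik-Chervonenkis classes, and we give a direct proof.

**Lemma 2.3.** *If $\mathcal T$ is finite and $u_1,\dots,u_b$ lie in the unit ball of $\ell_1(\mathcal T)$, then*

$$\mathbb E\sup_{x\in\Gamma}\Big|\sum_{i=1}^b\varepsilon_i\langle u_i,x\rangle\Big|\le12\sqrt b .$$

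*Proof.* By convexity in each $u_i$ and symmetry of the signs, we may take $u_i=e_{\nu_i}$. Order the indices by ancestry of the nodes $\nu_i$, breaking ties by index. This gives a forest with $b$ vertices. The supremum is at most the largest absolute value $M$ of a weighted sum of signs along a path starting at a root.

We prove $\|M\|_{L^4}\le12\sqrt b$ by induction on $b$. The vertices having more than $b/2$ descendants, themselves included, form a possibly empty path starting at a root. By the inequalities of Doob and Khinchin, the maximal partial sum on this path has $L^4$-norm at most $\frac43 3^{1/4}\sqrt b$. Removing the path leaves trees of sizes $b_i\le b/2$, so $\sum b_i^2\le b^2/2$. Consequently

$$\|M\|_{L^4}\le\tfrac43 3^{1/4}\sqrt b+12\Big(\sum b_i^2\Big)^{1/4}\le(1.76+10.1)\sqrt b.\qquad∎$$

Finally, we introduce Lyapunov functionals for an arbitrary $\Omega$ contained in the unit ball of $B$. A *dyadic martingale* is a sum $X_k=\sum_{i\le k}\varepsilon_id_i$, where $d_i\in B^*$ depends only on $\varepsilon_1,\dots,\varepsilon_{i-1}$ and $\|d_i\|_*\le1$. For $\varphi\in B^*$ put

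$$\Phi_0(\varphi)=\sup_{x\in\Omega}\langle\varphi,x\rangle,\qquad \Phi_k(\varphi)=\sup_{X_k}\mathbb E\,\Phi_0(\varphi+X_k),\qquad\mu_k=\Phi_k(0).$$

These functionals have the following properties.

a) $\Phi_k$ is a supremum of affine functionals with slopes in $\Omega$. In particular, it is convex and 1-Lipschitz.

b) $\Phi_0\le\Phi_k\le\Phi_0+\mu_k$ and $\mu_k\le\mu_{k+1}\le\mu_k+1$.

c) $\Phi_k(\varphi+g)+\Phi_k(\varphi-g)\le2\Phi_{k+1}(\varphi)$ whenever $\|g\|_*\le1$.

d) For every dyadic martingale and every fixed set $I$ of $k$ indices,
$$\mathbb E\Big(\Phi_0\Big(\sum_{i\in I}\varepsilon_id_i\Big)-\mu_k\Big)_+^2\le k .$$

The first three follow directly from the definition. For d), let $I=\{i_1<\dots<i_k\}$ and $W_l=\Phi_{k-l}(\sum_{s\le l}\varepsilon_{i_s}d_{i_s})$. By a) and c), $W_l\le W_{l-1}+\varepsilon_{i_l}c_l$, where $c_l\in[-1,1]$ depends only on the signs preceding $\varepsilon_{i_l}$. So $W_k-\mu_k$ is at most a sum of $k$ orthogonal random variables bounded by 1.

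## 3. Complexity Analysis for Optimization Problems

We begin with a minimization method. Let $B=\ell_\infty^d\times Y$, where $Y$ is separable and reflexive. Let $\Omega_0\subset B$ be a bounded closed convex set containing $0$, with projections $\Omega_x$ and $\Omega_y$. We impose two conditions.

(iii) $\Omega_x\subset[0,1]^d$, $|x|\le R$ on $\Omega_x$, and the estimate of Lemma 2.3 holds for $\Omega_x$ with the constant 24.

(iv) There is a differentiable convex functional $\psi$ on $Y$ for which $V(y,y')=\psi(y')-\psi(y)-\langle\psi'(y),y'-y\rangle$ satisfies
$$\|y-y'\|\le\theta+V(y,y'),\qquad V(0,y)\le H\qquad(y,y'\in\Omega_y).$$

Fix $\eta>0$ and positive integers $S,b$. Let $Z\in\mathbb R^d$ have independent coordinates with density $\eta^{-1}\cos^2(\pi s/(2\eta))$ on $[-\eta,\eta]$, and let $Z_{t,i}$ be independent copies of $Z$. Put $\tau_t=2/(t+1)$, $\gamma=\pi\sqrt S/(\eta R)$ and

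$$W\big((x,y),(x',y')\big)=\tfrac\gamma2|x-x'|^2+4S\,V(y,y').$$

Starting from $z^0=v^0=0$, compute for $t=1,\dots,S$

$$\begin{aligned}
w^t&=(1-\tau_t)v^{t-1}+\tau_tz^{t-1},\qquad \bar u^t=\frac1b\sum_{i=1}^bu\big(w^t+(Z_{t,i},0)\big),\\
z^t&\in\operatorname*{argmin}_{z\in\Omega_0}\{t\langle\bar u^t,z\rangle+W(z^{t-1},z)\},\qquad v^t=(1-\tau_t)v^{t-1}+\tau_tz^t .
\end{aligned}\tag{3.1}$$

Thus $z^t$ is a generalized projection, and $v^t$ is a weighted Cesàro average of $z^1,\dots,z^t$. The minimizer is chosen measurably; it is unique in both of our applications.

**Theorem 3.1.** *Suppose that* (i), (iii), (iv) *hold and that $D$ contains $\Omega_0+([-\eta,\eta]^d\times\{0\})$. Then the method* (3.1) *makes $Sb$ calls, and*

$$\mathbb Ef(v^S)-\min_{\Omega_0}f\le\eta+\frac{2\pi R}{\eta S^{3/2}}+\frac{96}{\sqrt b}+4\theta+\frac{8H}S. \tag{3.2}$$

*Proof.* Extend $f$ to $B$ as the supremum of the affine minorants given by (i). The extension is convex and 1-Lipschitz. The convex functional $F(x,y)=\mathbb Ef(x+Z,y)$ satisfies $f\le F\le f+\eta$ and is differentiable in $x$.

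Let $\rho$ be the density of $Z$. The coordinates of $\nabla\log\rho(Z)$ are independent and centered, with variance $\pi^2/\eta^2$. Hence

$$\|\nabla_xF(x+h,y)-\nabla_xF(x,y)\|_1\le\int|\rho(s-h)-\rho(s)|\,ds\le\int|\langle\nabla\rho,h\rangle|\,ds\le\frac\pi\eta|h| .$$

Since $F$ is 1-Lipschitz in $y$, every $g\in\partial F(w)$ satisfies

$$F(w+(h,k))\le F(w)+\langle g,(h,k)\rangle+\frac\pi{2\eta}|h|\,\|h\|_\infty+2\|k\|. \tag{3.3}$$

The conditional mean $g^t$ of $\bar u^t$ given the past belongs to $\partial F(w^t)$. Write

$$z^t=(x^t,y^t),\quad r_t=|x^t-x^{t-1}|,\quad s_t=\|y^t-y^{t-1}\|,\quad a_t=t(t+1)/2.$$

We have $v^t-w^t=\tau_t(z^t-z^{t-1})$, $a_tv^t=a_{t-1}v^{t-1}+tz^t$, $a_t\tau_t=t$ and $a_t\tau_t^2\le2$. For a fixed $z=(x,y)\in\Omega_0$, inequality (3.3) and convexity give

$$a_tF(v^t)\le a_{t-1}F(v^{t-1})+tF(z)+t\langle g^t,z^t-z\rangle+\frac\pi\eta r_t+2ts_t .$$

The optimality condition for $z^t$ gives

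$$t\langle\bar u^t,z^t-z\rangle\le W(z^{t-1},z)-W(z^t,z)-W(z^{t-1},z^t).$$

Now consider $\langle g^t-\bar u^t,z^t-z\rangle$. By symmetrization and (iii), its $x$-part has expectation at most $96/\sqrt b$. Its $y$-part is at most $2s_t$ plus the pairing with $y^{t-1}-y$, which has mean zero. Moreover,

$$\frac\pi\eta r_t+4ts_t-W(z^{t-1},z^t)\le\frac{\pi^2}{2\gamma\eta^2}+4t\theta .$$

Summing over $t$, we obtain

$$a_S\big(\mathbb EF(v^S)-F(z)\big)\le\frac{\gamma R^2}2+4SH+\frac{\pi^2S}{2\gamma\eta^2}+a_S\Big(\frac{96}{\sqrt b}+4\theta\Big).$$

The value of $\gamma$ and the inequality $a_S\ge S^2/2$ yield (3.2). ∎

In the opposite direction, every successful minimization method restricts the growth of the numbers $\mu_n$.

**Lemma 3.2.** *Let $\Omega$ lie in the unit ball of a Banach space $B$, let $0<\epsilon\le1$, and suppose that $K=N_{\rm opt}(\epsilon)+2$ is finite. Then, with an absolute constant $C$,*

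$$\mu_n\le2\epsilon n+C\sqrt{nK^3\log K}\qquad\text{for all }n. \tag{3.4}$$

*Proof.* Fix $m\ge1$ and take a dyadic martingale $X$ of length $Km$ with $\mathbb E\Phi_0(X)\ge\mu_{Km}-1$. Split it into $K$ consecutive blocks of length $m$, with sums $g_1,\dots,g_K$. Put

$$\Delta=\mu_{Km}-\mu_{(K-1)m},\qquad\Lambda=\sqrt{2\log(8K^2)},\qquad\delta=2\Lambda\sqrt m .$$

For each realization choose $x^*\in\Omega$ with $\langle X,x^*\rangle\ge\Phi_0(X)-1$. Then

$$\langle g_j,x^*\rangle\ge\Phi_0(X)-1-\Phi_0(X-g_j).$$

Property d) and the choice of $X$ give

$$\mathbb E\big(\mu_{Km}-\Phi_0(X)\big)_+\le1+\sqrt{Km},\qquad \mathbb E\max_j\big(\Phi_0(X-g_j)-\mu_{(K-1)m}\big)_+\le K\sqrt m .$$

Hence $\mathbb E(\Delta-\min_j\langle g_j,x^*\rangle)_+\le3K\sqrt m$. By Markov's inequality, with probability at least $3/4$,

$$\min_j\langle g_j,x^*\rangle\ge\Delta-12K\sqrt m. \tag{3.5}$$

Let $M(x)$ be the maximum of 1 and the numbers $|\langle d,x\rangle|$, where $d$ runs over the finitely many possible values of all the $d_i$. This nonrandom polyhedral functional is 1-Lipschitz and equals 1 on $\Omega$. Define

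$$f(x)=\max_{1\le j\le K}\{-\langle g_j,x\rangle+(K-j)\delta M(x)\}.$$

The oracle returns a subgradient of the first maximal term, using a fixed Borel selection of $\partial M$. These subgradients have norm at most $m+K\delta$.

Let $\sigma_j$ be the $j$-th block of signs. Let $E_t(x)$ be the event that $|\langle g_j,x\rangle|<\delta M(x)/2$ for all $j\ge t$. On this event the terms with $j>t$ are smaller than the $t$-th term. By Azuma's inequality, Lemma 2.2 applies with $\beta=2Ke^{-\Lambda^2/2}=1/(4K)$. So the output of a method with $K-1$ calls satisfies $f(\bar x)\ge-\delta/2$ with probability at least $3/4$.

Together with (3.5), this shows that the error is at least $\Delta-12K\sqrt m-K\delta$ with probability at least $1/2$. The expected error of some such randomized method is at most $\epsilon(m+K\delta)$. Therefore

$$\Delta\le2\epsilon m+(12+6\Lambda)K\sqrt m .$$

For $n\ge K$ take $m=\lfloor n/K\rfloor$. By b),

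$$\mu_n\le\mu_{n-m}+2\epsilon m+(13+6\Lambda)K\sqrt m .$$

Also $\sqrt n-\sqrt{n-m}\ge\sqrt{m/(8K)}$. Induction on $n$, starting from $\mu_n\le n$ for $n<K$, gives $\mu_n\le2\epsilon n+(13+6\Lambda)\sqrt{8K^3n}$. ∎

## 4. Complexity Analysis for Variational Inequalities

We now prove the main result.

**Theorem 4.1.** *Let $n\ge1$ and $0<\epsilon\le1/16$. There are a finite-dimensional normed space $B$ and a polytope $\Omega\subset B$, with nonempty interior and contained in the ball of radius 2, such that for $D=\Omega$*

$$N_{\rm opt}(\epsilon)\le C\epsilon^{-10/3}n^{1/3},\qquad N_{\rm vi}(1/16)\ge n .$$

*Here $C$ is an absolute constant. The lower bound holds already for saddle operators, even if the oracle also returns the value of the saddle functional.*

*Proof.* Put $\eta=\epsilon/12$, $\kappa=\eta/n$ and $L=\lceil8n/\kappa\rceil$. Take the tree of depth $n$ in which every inner node has $L$ children, with all weights equal to 1. For $p\in\mathbb R^{\mathcal T}$ write $\chi_p=\sum_\nu p(\nu)\chi_\nu$. Thus $\chi_p(\nu)$ is the total mass of $p$ in the subtree at $\nu$. In $\ell_\infty(\mathcal T)\times\ell_1(\mathcal T)$ consider the polytope

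$$Q=\Big\{(x,\eta p):\ p\ge0,\ \ \sum_\nu p(\nu)\le1,\ \ \|x-\chi_p\|_\infty\le\eta\Big\},$$

and set $\Omega=Q\times Q$. A point of $Q$ consists of a perturbed point of the tree set and an exact record of that point which has small norm.

*The upper bound.* Let $\Omega_0$ be the part of $\Omega$ where $x=\chi_p$ in both factors. Every point of $\Omega$ is within $\eta$ of $\Omega_0$. Group the two $\ell_\infty$ components together, and likewise the two $\ell_1$ components. By Lemma 2.3, condition (iii) holds with $R=\sqrt{2n}$. Condition (iv) holds with $\psi=0$, $H=0$ and $\theta=2\eta$. Take

$$S=\lceil(2\pi R/\eta^2)^{2/3}\rceil,\qquad b=\lceil(96/\eta)^2\rceil .$$

All calls of (3.1) lie in $\Omega$. By Theorem 3.1, the expected error on $\Omega$ is at most $12\eta=\epsilon$.

*The saddle functional.* Choose a uniformly random branch $\nu_1,\dots,\nu_n$. For $\xi=(x,\eta p)\in Q$ put

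$$w_j=\chi_p(\nu_j),\quad x_j=x(\nu_j)\quad(1\le j\le n),\qquad w_0=x_0=1,\quad w_{n+1}=x_{n+1}=0 .$$

For $0\le j\le n$ define

$$\lambda_j=w_j-w_{j+1},\qquad\hat\lambda_j=(\lambda_j-\kappa)_+,\qquad s_j=x_j+x_{j+1}-1 .$$

The functionals $\lambda_j$ and $s_j$ are affine in $\xi$, and $\hat\lambda_j$ is convex. The numbers $\lambda_j$ are nonnegative and sum to 1. They describe the depth at which the mass of $p$ leaves the branch. Let

$$\phi(\xi,\xi')=\sum_i\hat\lambda_i(\xi)\big(s_i(\xi')+3\eta\big)-\sum_j\hat\lambda_j(\xi')\big(s_j(\xi)+3\eta\big)-\sum_{i,j}\operatorname{sgn}(j-i)\,\hat\lambda_i(\xi)\hat\lambda_j(\xi'). \tag{4.1}$$

This is a modification of the game $\sum_{i,j}\operatorname{sgn}(j-i)\lambda_i(\xi)\lambda_j(\xi')$, which is won by the player who follows the branch further. Clearly $\phi(\xi',\xi)=-\phi(\xi,\xi')$.

The coefficient of $\hat\lambda_i(\xi)$ in (4.1) is

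$$c_i(\xi')=3\eta+s_i(\xi')-\sum_j\operatorname{sgn}(j-i)\hat\lambda_j(\xi').$$

On $Q$ we have

$$w_i+w_{i+1}-1=\sum_j\operatorname{sgn}(j-i)\lambda_j,\qquad|x_j-w_j|\le\eta,\qquad\sum_{j\ne i}|\lambda_j-\hat\lambda_j|\le n\kappa=\eta .$$

It follows that

$$0\le c_i(\xi')\le6\eta. \tag{4.2}$$

The left inequality shows that $\phi$ is convex in $\xi$. By antisymmetry it is concave in $\xi'$. A subgradient in $\xi$ is

$$U(\xi,\xi')=\sum_{i:\ \lambda_i(\xi)>\kappa}c_i(\xi')\nabla\lambda_i-\sum_j\hat\lambda_j(\xi')\nabla s_j. \tag{4.3}$$

The second sum acts on $x$ and has $\ell_1$-norm at most 2. The first sum acts on $\eta p$ and has the form $\sum_i\gamma_i\nabla\lambda_i$ with $\gamma_i\in[0,6\eta]$. Its coordinate at a node $\nu$ is $(\gamma_i-\gamma_0)/\eta$, where $i$ is the number of indices $j$ with $\nu_j\preceq\nu$. So its $\ell_\infty$-norm is at most 6. Hence $\|U\|_*\le8$, and the saddle operator

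$$A(\xi,\xi')=\tfrac1{16}\big(U(\xi,\xi'),\,U(\xi',\xi)\big)$$

of $\phi/16$ satisfies (ii).

*The lower bound.* Let $E_t(\xi,\xi')$ be the event that $w_t(\xi)\le\kappa$ and $w_t(\xi')\le\kappa$. On this event, $\lambda_j\le\kappa$ for all $j\ge t$ at both points. Therefore only indices $i,j\le t-1$ occur in (4.1) and (4.3), including inside the coefficients $c_i$. The functionals with these indices are determined by $\nu_1,\dots,\nu_t$.

Given $\nu_1,\dots,\nu_{t-1}$, the mean of $w_t$ at a fixed point is at most $1/L$. So Lemma 2.2 applies with $\sigma_t=\nu_t$, $K=n$ and $\beta=2/(L\kappa)\le1/(4n)$. With probability at least $3/4$, the output $(\bar\xi,\bar\xi')$ of a method with $n-1$ calls has $w_n\le\kappa$, and hence $x_n\le2\eta$, in both components.

Test the gap at $(\xi^0,\xi^0)$, where $\xi^0=(\chi_{\nu_n},\eta e_{\nu_n})$. By (4.3),

$$U(\xi^0,\xi^0)=3\eta\nabla\lambda_n-(1-\kappa)\nabla s_n .$$

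On the event just described,

$$\langle U(\xi^0,\xi^0),\bar\xi-\xi^0\rangle=3\eta\big(w_n(\bar\xi)-1\big)+(1-\kappa)\big(1-x_n(\bar\xi)\big)\ge1-6\eta\ge\tfrac34,$$

and the same holds for $\bar\xi'$. The gap is then at least $3/32$. It is always nonnegative, so its mean is at least $9/128>1/16$. ∎

**Remark 4.2.** The lower bound for monotone operators survives if they are defined and may be called on all of $B$, as long as the bound $\|Ax\|_*\le1$ is required only on $\Omega$.

Indeed, move an interior point of $\Omega$ to the origin. Let $g$ be the maximum of 1 and the Minkowski functional of $\Omega$, and let $g'$ be a Borel selection of $\partial g$ vanishing on $\Omega$. Choose $C_0\ge\sup_\Omega|\langle Ax,x\rangle|$. For $z\in B$ put $t=g(z)$, $x=z/t$ and

$$\tilde Az=t\big[Ax+(C_0-\langle Ax,x\rangle)g'(z)\big].$$

The subgradient inequality for $g$ gives

$$\langle\tilde Az_1-\tilde Az_2,z_1-z_2\rangle\ge t_1t_2\langle Ax_1-Ax_2,x_1-x_2\rangle+C_0(t_1-t_2)^2\ge0 .$$

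So $\tilde A$ is a monotone extension of $A$, bounded on bounded sets, and each call of $\tilde A$ can be simulated by one call of $A$.

The next theorem shows that no set produces a gap with an exponent larger than 3.

**Theorem 4.3.** *Let $\Omega$ lie in the ball of radius $\rho$ of a Banach space $B$, and let $D=\Omega$ or $D=B$. Suppose that $0<\epsilon\le\rho$ and that $K=N_{\rm opt}(\epsilon)+2$ is finite. Then, with an absolute constant $C$,*

$$N_{\rm vi}(8\epsilon)\le C(\rho/\epsilon)^2K^3\log K .$$

*This bound is achieved by the Cesàro averages of a deterministic generalized projection method whose calls lie in $\Omega$.*

*Proof.* By scaling, assume $\rho=1$. Put $\Phi=n^{-1}\sum_{k=0}^{n-1}\Phi_k$. As in the Young-Fenchel construction of [1], let

$$V^\Phi(\varphi,x)=\Phi(\varphi)-\langle\varphi,x\rangle+\Phi^*(x).$$

By a), $\inf_{x\in\Omega}V^\Phi(\varphi,x)=0$ for every $\varphi$. Starting with $\varphi^0=0$, choose approximate projections and update as follows:

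$$x^t\in\Omega,\qquad V^\Phi(\varphi^{t-1},x^t)\le\epsilon,\qquad\varphi^t=\varphi^{t-1}-Ax^t,\qquad t=1,\dots,n .$$

Thus $x^t$ is an $\epsilon$-subgradient of $\Phi$ at $\varphi^{t-1}$. By b) and c),

$$\Phi(\varphi+g)+\Phi(\varphi-g)\le2\Phi(\varphi)+2\mu_n/n\qquad(\|g\|_*\le1).$$

Taking $\varphi=\varphi^{t-1}$ and $g=Ax^t$, we get

$$\Phi(\varphi^t)\le\Phi(\varphi^{t-1})-\langle Ax^t,x^t\rangle+2\mu_n/n+\epsilon .$$

Sum these inequalities, and use $\Phi(0)\le\mu_n$ and $\Phi(\varphi^n)\ge\langle\varphi^n,x\rangle$ for $x\in\Omega$. By monotonicity, the average $v^n=n^{-1}\sum_tx^t$ satisfies

$$\langle Ax,v^n-x\rangle\le\frac1n\sum_{t=1}^n\langle Ax^t,x^t-x\rangle\le\frac{3\mu_n}n+\epsilon .$$

By Lemma 3.2, the right-hand side is at most $8\epsilon$ once $n$ exceeds a sufficiently large multiple of $\epsilon^{-2}K^3\log K$. ∎

In Theorem 4.1 the set depends on the accuracy, and the operator is bounded by 1 only on $\Omega$. A different construction removes both features, at the cost of a smaller exponent.

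**Theorem 4.4.** *Let $q>5$ and $r=3q-2$. Let $\Gamma$ be the tree set of the infinite binary tree with weights $\omega_k=k^{-1/r}$. Put*

$$D=B=c_0(\mathcal T)\times\ell_q,\qquad\Omega=\Gamma\times\{y\in\ell_q:\|y\|\le1\}.$$

*Then there are $C_q,c_q>0$ such that, for all sufficiently small $\epsilon$,*

$$N_{\rm opt}(\epsilon)\le C_q\epsilon^{-(q+2)},\qquad N_{\rm vi}(\epsilon)\ge c_q\epsilon^{-(5q-4)/3}\log^{-1/3}(1/\epsilon).$$

*The lower bound holds already for saddle operators of functionals that are Lipschitz on all of $B$.*

*Proof. The upper bound.* Cut the tree at depth $n=\lceil\epsilon^{-r}\rceil$. This moves each point of $\Gamma$ by at most $\epsilon$ and leaves a set $\Omega_0\subset\Omega$ satisfying (iii) with

$$R^2=\sum_{k\le n}k^{-2/r}\le C_q\epsilon^{4-3q}.$$

By uniform convexity of power type $q$, the Bregman distance of $\|y\|^q$ is at least $\gamma_q\|y-y'\|^q$ for some $\gamma_q>0$. Also $s\le\epsilon+\epsilon^{1-q}s^q$ for $s\ge0$. So (iv) holds with $\theta=\epsilon$, $H=\epsilon^{1-q}/\gamma_q$ and $\psi(y)=H\|y\|^q$.

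Take $\eta=\epsilon$, $S=\lceil\epsilon^{-q}\rceil$ and $b=\lceil\epsilon^{-2}\rceil$. Every term in (3.2) is then $O(\epsilon)$, and rescaling $\epsilon$ gives the claim.

*The saddle functional.* Put $a=120\epsilon$. Let $K$ be the largest even integer not exceeding $c\,a^{-(5q-4)/3}\log^{-1/3}(1/a)$, and set

$$\delta=a^{1-q}/K,\qquad m=\lceil72\delta^{-2}\log(8K^2)\rceil .$$

If $c=c(q)$ is small enough, then for all small $\epsilon$

$$a\le\tfrac12,\qquad\delta\le1,\qquad K\delta\ge2a,\qquad Km\le(2a)^{-r}. \tag{4.4}$$

Choose a uniformly random path $\nu_1,\dots,\nu_{Km}$ from the root, and let $\tilde\nu_i$ be the sibling of $\nu_i$. Put

$$g_j=\frac1{2m}\sum_{(j-1)m<i\le jm}(e_{\nu_i}-e_{\tilde\nu_i})\quad(1\le j\le K),\qquad x^*=\chi_{\nu_{Km}} .$$

Then $\|g_j\|_1=1$, and $\langle g_j,x^*\rangle\ge a$ by (4.4). Independently, choose coordinates $i_1,\dots,i_K$ of $\ell_q$ uniformly from $K$ disjoint sets of size $L\ge4K^3(12K)^q$. Put $y^*=K^{-1/q}\sum_je_{i_j}$.

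The functional will be the value of a packing problem, in which $y$ sets the prices and $x$ sets the capacities. Let

$$\mathcal H=\Big\{h=(h_0,\dots,h_K)\ge0:\ \sum_{j=0}^Kh_j\le a,\ \ h_j\le\delta\ \text{ for }j\ge1\Big\},\qquad\Sigma_j(h)=\sum_{i\ge j}h_i .$$

Define the prices and the penalty by

$$c_0(y)=\|y\|-1,\qquad c_j(y)=1-\frac j{2K}-K^{1/q}y(i_j)\quad(j\ge1),$$

$$P(h,x)=\max\Big\{0,\ \ \Sigma_1(h)+\|x\|-2,\ \ \max_{1\le j\le K}\big[\Sigma_j(h)-\langle g_j,x\rangle-\delta/2\big]\Big\},$$

and put

$$\Psi(x,y)=\max_{h\in\mathcal H}\Big\{\sum_{j=0}^Kc_j(y)h_j-P(h,x)\Big\}. \tag{4.5}$$

The expression in braces is convex in $y$ and jointly concave in $(h,x)$. Hence $\Psi$ is convex in $y$ and concave in $x$. It is 1-Lipschitz in $x$. It is 2-Lipschitz in $y$, because $h_0\le1$ and, with $q'=q/(q-1)$,

$$K^{1/q}\|(h_1,\dots,h_K)\|_{q'}\le(K\delta)^{1/q}a^{1/q'}=1 .$$

Let $u_1$ and $u_2$ be the elements of least $\ell_2$-norm in $\partial_x(-\Psi)$ and $\partial_y\Psi$. These are Borel selections, and they depend only on the local behaviour of $\Psi$. The saddle operator $A=(u_1,u_2)/3$ satisfies (ii).

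*Each call reveals one index.* Let $\sigma_j$ consist of the $j$-th block of the path together with $i_j$. Let $E_t(x,y)$ be the event that

$$|\langle g_j,x\rangle|<\frac\delta6\max\{1,\|x\|\},\qquad K^{1/q}|y(i_j)|<\frac{\max\{1,\|y\|\}}{12K}\qquad\text{for all }j\ge t. \tag{4.6}$$

Condition on $\sigma_1,\dots,\sigma_{t-1}$ and fix $j\ge t$. By Azuma's inequality, the first condition fails with probability at most $2e^{-m\delta^2/72}\le1/(4K^2)$. The second fails for at most $K(12K)^q$ values of $i_j$, hence also with probability at most $1/(4K^2)$. So condition 1) of Lemma 2.2 holds with $\beta=1/(2K)$.

Assume (4.6). Considering the cases $\|x\|<3$ and $\|x\|\ge3$ separately, we find

$$-\langle g_j,x\rangle-\delta/2<\max\{0,\|x\|-2\}\qquad(j\ge t). \tag{4.7}$$

Thus a term of $P$ with $j\ge t$ and $\Sigma_j(h)=0$ is never maximal.

We claim that every maximizer $h$ in (4.5) vanishes beyond the index $t$. Otherwise let $i>t$ be the last index with $h_i>0$.

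If $\|y\|\ge3$, then $c_i\le1+\|y\|/12<c_0$. Moving the mass $h_i$ to the index 0 increases the objective, which is impossible.

If $\|y\|<3$, then (4.6) gives $1>c_t>c_i$, and there are two cases.

- Suppose $P(h,x)>0$. By (4.7), every maximal term of $P$ contains $h_i$. Decreasing $h_i$ by a small $s>0$ increases the objective by $s(1-c_i)>0$.
- Suppose $P(h,x)=0$. Then $\|x\|\le2$, and $h_t+h_i\le\langle g_t,x\rangle+\delta/2<\delta$. Moving the mass $h_i$ to the index $t$ is feasible, increases no $\Sigma_j$, and increases the objective.

Both cases are impossible, so the claim holds.

By the claim and (4.7), the value $\Psi(x,y)$ does not change if all variables and terms with index $j>t$ are deleted. The conditions (4.6) are open, so this remains true in a neighbourhood of $(x,y)$. Hence $\Psi(x,y)$ and $A(x,y)$ are determined by $\sigma_1,\dots,\sigma_t$, which is condition 2) of Lemma 2.2.

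*The lower bound.* By that lemma, with probability at least $1/2$ the output $(\bar x,\bar y)$ of a method with $K/2$ calls satisfies (4.6) for all $j>K/2$. Assume this, and test the gap at $(x^*,y)$, where $y=\frac34\bar y+\frac14y^*$.

For $x$ near $x^*$, the penalty vanishes on all of $\mathcal H$. So $u_1(x^*,y)=0$. All prices at $y^*$ are nonpositive, so $\Psi(x^*,y^*)=0$. For $j>K/2$ we have $c_j(y)\ge\frac12-\frac14-\frac1{12}=\frac16$. By (4.4), the whole mass $a$ can be placed on these indices, whence $\Psi(x^*,y)\ge a/6$. Since $\bar y-y=(y-y^*)/3$,

$$\operatorname{gap}(\bar x,\bar y)\ge\tfrac19\langle u_2(x^*,y),y-y^*\rangle\ge\tfrac19\big(\Psi(x^*,y)-\Psi(x^*,y^*)\big)\ge\frac a{54}.$$

The mean gap is at least $a/108>\epsilon$. Therefore $N_{\rm vi}(\epsilon)>K/2$. ∎

We close with two remarks on the scope of these results.

**Remark 4.5.** For $D=\Omega$, Theorems 4.1 and 4.3 determine the extremal exponent, which is 3. For $D=B$, Theorem 4.4 gives exponents approaching $5/3$ as $q\to\infty$, while Theorem 4.3 gives the upper bound 3. We have not determined the extremal exponent in that case.

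**Remark 4.6.** Both separations concern randomized methods and count oracle calls only. The dimension in Theorem 4.1 is $\exp O(n\log(n/\epsilon))$, and the space in Theorem 4.4 is not reflexive. We do not know whether a polynomial separation occurs in a fixed uniformly convex and uniformly smooth space, the setting of [2].
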